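# Dichotomy Theorems for Training a Neuron with Additional Weight Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt (2004) proved that the consistency problem for a linear threshold neuron with binary weights is NP-complete for examples with four 1s and efficiently solvable for examples with at most three. We determine how this boundary moves when the sample is still labeled by a neuron with binary weights, but the learner may use $K$ different weight values of its own choice. For every $K\ge2$, the problem is solvable in polynomial time if the examples have at most $K+1$ ones. It is NP-hard for $K+2$ ones, even if any two examples share at most one 1. Schmitt's dividing line is the case $K=2$. In particular, no constant number of weight values makes binary neurons efficiently learnable unless RP = NP.

We also give the complete dichotomy for integer weights. Suppose the labeling neuron has weights in $\{0,\dots,q-1\}$, where $q\ge3$, the learner has weights in $\{0,\dots,K-1\}$, where $K\ge q$, and the examples have at most $d$ ones. Then the problem is solvable in polynomial time for $K\ge(q-1)(d-1)+1$ and NP-hard otherwise, with exactly one exception: for $q=4$ and $d=3$, six values suffice.

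**Keywords:** linear threshold neuron, consistency problem, discrete weights, promise problem, NP-hardness

## 1. Introduction

Neurons whose weights take only a few values are cheap to store and to evaluate, but they can be difficult to train. The difficulty is captured by the consistency problem, in which one is given labeled examples and seeks a hypothesis that classifies all of them correctly. For a linear threshold neuron with real weights, this is a linear program. For weights in $\{0,1\}$ it is NP-complete (Pitt and Valiant, 1988). Results of either kind carry over to probably approximately correct (PAC) learning (Pitt and Valiant, 1988; Blumer et al., 1989).

Schmitt (2004) located the onset of hardness using two parameters of a sample of binary examples. Its sparseness is the largest number of 1s in an example, and its coincidence is the largest number of 1s shared by two examples. His first dichotomy theorem states that consistency for binary weights is NP-complete from coincidence 1 and sparseness 4 onward, and solvable in linear time in all other cases.

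That theorem concerns learners whose weights must be exactly as coarse as those that produced the labels. It leaves open whether hardness disappears once the learner is given a third weight value, or a hundred. We answer this question exactly. On samples of sparseness $d\ge3$ labeled by a binary neuron, the $d-1$ values $0,\dots,d-2$ suffice for polynomial time. With $d-2\ge2$ values the problem is NP-hard at coincidence 1, even if the values are arbitrary real numbers chosen after seeing the sample. We then find the exact boundary for all ranges of integer weights, on the side of the labeling neuron as well as that of the learner. This also addresses Schmitt's question about dichotomies for further types of neurons.

The size of the weights needed to *represent* a threshold function on sparse inputs was studied by Long and Servedio (2014). In our setting small weights are known to exist, and the issue is what can be *found*. This makes our problems instances of promise constraint satisfaction. Austrin et al. (2017) proved a sharp threshold for a promise version of satisfiability, which Brandts et al. (2021) extended to larger domains. For two-element domains there is a dichotomy for symmetric relations (Ficak et al., 2019), and a conditional one for ordered problems (Brakensiek et al., 2023). Neither covers a learner with more than two values. Nakajima and Živný (2022) proved hardness of linearly ordered hypergraph coloring with $K$ colors and edges of size at least $K+2$. Their constraint asks for a unique maximum, whereas ours concern sums. To our knowledge, the boundaries for learners with additional weight values have not been determined before.

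Our hardness proofs use two published results: a criterion of Brandts et al. (2021) and a construction of Kun (2013). They also build on an idea of Austrin et al. (2017), which is to delete a different element from each of several minimal sets. The main new work is an exact count of the values that certain monotone functions must take. Our algorithms follow the approach of Brakensiek and Guruswami (2019), who round solutions of linear programs that avoid the rounding boundaries. We supply rounding rules that match the hardness bounds.

Section 2 contains the definitions and Section 3 the dichotomy theorems. Hardness is proved in Section 4, and the algorithms are given in Section 5. Section 6 lists open questions. The appendix proves a lemma on subdivisions of an interval.

## 2. Neurons, Samples, and Problems

### 2.1 Neurons

A linear threshold neuron with weights $w\in\mathbb R^n$ and threshold $t\in\mathbb R$ outputs 1 on $x\in\{0,1\}^n$ if $w\cdot x\ge t$, and 0 otherwise. Let $\mathcal I_K$ be the class of neurons with weights in $\{0,\dots,K-1\}$. Let $\mathcal V_K$ be the larger class of neurons whose real weights take at most $K$ different values. The threshold is unrestricted in both classes. The neurons with binary weights form the class $\mathcal B=\mathcal I_2$.

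### 2.2 Samples

A sample is a set $S\subseteq\{0,1\}^n\times\{0,1\}$. The vector $x$ is a positive example if $(x,1)\in S$ and a negative example if $(x,0)\in S$. The sample has *sparseness* at most $d$ if $x\cdot x\le d$ for all examples $x$. It has *coincidence* at most $c$ if $x\cdot y\le c$ for all examples $x\ne y$. A neuron is *consistent* with $S$ if it reproduces all labels.

### 2.3 Consistency Problems

For classes $\mathcal F\subseteq\mathcal G$ and constants $c\ge0$ and $d\ge1$, we consider the following promise problem.

> $(\mathcal F,\mathcal G)$-CONSISTENCY WITH COINCIDENCE $c$ AND SPARSENESS $d$
>
> **Instance:** A sample $S$ of coincidence at most $c$ and sparseness at most $d$.
>
> **Task:** Accept if some neuron in $\mathcal F$ is consistent with $S$. Reject if no neuron in $\mathcal G$ is consistent with $S$.

For $\mathcal F=\mathcal G$ this is the ordinary consistency problem. An algorithm is *constructive* if it outputs a consistent neuron from $\mathcal G$ whenever $\mathcal F$ contains one. We prove hardness for the decision task, and all our algorithms are constructive.

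## 3. Dichotomy Theorems

The first theorem deals with samples labeled by a neuron with binary weights.

**Theorem 1** *Let $K\ge2$, and let $\mathcal G$ be $\mathcal I_K$ or $\mathcal V_K$. Then $(\mathcal B,\mathcal G)$-CONSISTENCY WITH COINCIDENCE $c$ AND SPARSENESS $d$ is NP-hard if $c\ge1$ and $d\ge K+2$. In all other cases it has a constructive polynomial-time algorithm.*

The choice $\mathcal G=\mathcal I_2$ gives the dividing line in Theorem 1 of Schmitt (2004). For general integer weights, define

$$
\kappa(q,d)=\begin{cases}
d-1&\text{if }q=2,\\
6&\text{if }(q,d)=(4,3),\\
(q-1)(d-1)+1&\text{otherwise.}
\end{cases}
$$

**Theorem 2** *Let $2\le q\le K$. Then $(\mathcal I_q,\mathcal I_K)$-CONSISTENCY WITH COINCIDENCE $c$ AND SPARSENESS $d$ is NP-hard if $c\ge1$ and $K<\kappa(q,d)$. In all other cases it has a constructive polynomial-time algorithm.*

In the hard samples, every example has exactly $d$ ones. An increasing affine change of the weights can then be absorbed by the threshold. Hence hardness holds for any equally spaced weight sets of sizes $q$ and $K$, including sets with negative members.

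The theorems have the following consequence for PAC learning, where hypotheses are given by their weights and thresholds.

**Corollary 3** *Assume $\mathrm{RP}\ne\mathrm{NP}$, and let $2\le q\le K$. On inputs with at most $d$ ones, $\mathcal I_q$ is PAC learnable in polynomial time by $\mathcal I_K$ if and only if $K\ge\kappa(q,d)$. The class $\mathcal B$ is so learnable by $\mathcal V_K$ if and only if $K\ge d-1$.*

**Proof** A learner run on the uniform distribution over $S$, with error below $1/|S|$, finds a consistent hypothesis with high probability (Pitt and Valiant, 1988). Conversely, a constructive consistency algorithm is a PAC learner, since neurons with $n$ inputs have VC dimension at most $n+1$ (Blumer et al., 1989). ∎

## 4. NP-Hard Problems

Section 4.1 reduces hardness to a statement about monotone functions, and Section 4.2 provides tools for these functions. Binary weights are treated in Section 4.3 and larger weights in Section 4.4.

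### 4.1 The Reduction

Put $Q=q-1$. Fix $d\ge3$ and an integer $s$ with $0\le s<dQ$. The labeling neuron will have threshold $s+1$.

We work with vectors in $\{0,\dots,Q\}^N$, where $N$ is a finite non-empty set. In vector expressions, an integer stands for a constant vector, a set $X\subseteq N$ for its indicator vector, and an element $p\in N$ for the indicator vector of $\{p\}$. Vectors are compared componentwise. A $d$-tuple of vectors is a *packing* if its sum is at most $s$, and a *cover* if its sum is at least $s+1$.

Given $f:\{0,\dots,Q\}^N\to\mathbb R$, the *value* of a tuple $\mathbf x=(x_1,\dots,x_k)$ is $\operatorname{val}(\mathbf x)=\sum_i f(x_i)$. We call $f$ a *separator* if it is non-decreasing and there is a number $\theta$ such that all packings have value less than $\theta$ and all covers have value greater than $\theta$.

For an integer $r\ge1$, the *extremes* of $f$ at scale $r$ are the $2Q$ numbers

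$$
\eta_b=\max_{|X|\le r}f(b+X)\quad(0\le b<Q),\qquad
\zeta_b=\min_{|X|\le r}f(b-X)\quad(0<b\le Q).
$$

A *witness* of an extreme is a set of size at most $r$, possibly empty, that attains it. A set is *small* if it has at most $dr$ elements. A separator is *diffuse* if the following conditions hold at some scale $r$.

- **(D1)** For all small $X$, we have $f(b+X)\le\eta_b$ for $b<Q$, and $f(b-X)\ge\zeta_b$ for $b>0$.
- **(D2)** For every small set $R$, each extreme has a witness disjoint from $R$.

We recall some terminology for finite relational structures. We write $\mathbf A\to\mathbf B$ if there is a homomorphism, that is, a map preserving all relations. A *polymorphism* of $(\mathbf A,\mathbf B)$ is a homomorphism from a power $\mathbf A^N$ to $\mathbf B$. The *minor* of $f$ under $\pi:N\to N'$ is the function $y\mapsto f(y\circ\pi)$. In a *chain of minors* $f_0,\dots,f_\ell$, each function is a minor of its predecessor, and $\pi_{ij}$ denotes the composed map leading from $f_i$ to $f_j$.

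**Proposition 4** (Brandts et al., 2021, Corollary 4.2) *Let $\mathbf A\to\mathbf B$. Suppose there are constants $k,\ell$ and, for every polymorphism $f$, a set $\operatorname{sel}(f)$ of at most $k$ coordinates, such that every chain of minors $f_0,\dots,f_\ell$ has indices $i<j$ with $\pi_{ij}(\operatorname{sel}(f_i))\cap\operatorname{sel}(f_j)\ne\emptyset$. Then it is NP-hard to distinguish structures $\mathbf I$ with $\mathbf I\to\mathbf A$ from those with $\mathbf I\not\to\mathbf B$.*

**Proposition 5** (Kun, 2013, Theorem 1, for girth greater than 2) *Fix a finite relational signature and a number $K$. From a structure $\mathbf I$ one can compute in polynomial time a structure $\mathbf I'$ in which no tuple repeats an element and different tuples share at most one element, such that $\mathbf I\to\mathbf T$ is equivalent to $\mathbf I'\to\mathbf T$ for every $\mathbf T$ with at most $K$ elements.*

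**Lemma 6** *Let $K\ge q$.*

*(a) If no diffuse separator takes at most $K$ values, then $(\mathcal I_q,\mathcal V_K)$-CONSISTENCY WITH COINCIDENCE 1 AND SPARSENESS $d$ is NP-hard.*

*(b) If no diffuse separator has all its values in $\{0,\dots,K-1\}$, then the same holds for $(\mathcal I_q,\mathcal I_K)$.*

**Proof** For a finite set $W\subseteq\mathbb R$ and $\theta\in\mathbb R$, let $\mathbf T(W,\theta)$ be the structure on $W$ with three relations: the order $\le$, the *positive* $d$-tuples, whose sum is at least $\theta$, and the *negative* $d$-tuples, whose sum is less than $\theta$. In case (a) we admit all $W$ with $1\le|W|\le K$. In case (b) we admit only $W=\{0,\dots,K-1\}$. The admitted structures fall into finitely many isomorphism classes. Let $\mathbf B$ be the disjoint union of one representative from each class, and let $\mathbf A=\mathbf T(\{0,\dots,Q\},s+1)$. Then $\mathbf A\to\mathbf B$.

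We first verify the hypothesis of Proposition 4. Let $f$ be a polymorphism. As $0\le x$ for all vectors $x$, the image of $f$ lies in one component $\mathbf T(W,\theta)$. Thus $f$ is a separator, where strictness for covers is obtained by lowering $\theta$ slightly.

As $r$ runs through $1,d,d^2,\dots$, each extreme moves monotonically and changes at most $K-1$ times. So (D1) holds for some $r\le d^{2Q(K-1)}$. Since $f$ is not diffuse, there are an extreme at this scale and a small set $R$ that meets all its witnesses. Choose one such witness $X$, and put $\operatorname{sel}(f)=R\cup X$. The size of this set is bounded by a constant.

Let the *type* of $f$ record the component of $\mathbf B$, the scale $r$, which extreme was chosen, and its value. There are finitely many types, so every sufficiently long chain contains $f_i,f_j$ of equal type with $i<j$. Suppose that the chosen extreme is $\eta_b$, and let $X$ be the witness chosen for $f_i$. Monotonicity gives

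$$
f_j(b+\pi_{ij}(X))\ge f_i(b+X)=\eta_b .
$$

Hence $\pi_{ij}(X)$ is a witness for $f_j$, and therefore meets $\operatorname{sel}(f_j)$. For an extreme $\zeta_b$ the argument is the same with the inequality reversed. So Proposition 4 applies.

It remains to turn an instance $\mathbf I$ into a sample. Let $\preceq$ be the reflexive and transitive closure of its binary relation. Form $\mathbf J$ by dropping that relation and declaring $(u_1,\dots,u_d)$ negative whenever $\mathbf I$ has a negative tuple $(v_1,\dots,v_d)$ with $u_i\preceq v_i$ for all $i$. This takes polynomial time because $d$ is fixed.

We claim that $\mathbf I$ maps to $\mathbf T(W,\theta)$ if and only if $\mathbf J$ maps to $\mathbf T(W,\theta)$ with the order omitted. A homomorphism for $\mathbf I$ is clearly one for $\mathbf J$. Conversely, given a homomorphism $h$ for $\mathbf J$, put $h'(v)=\max_{u\preceq v}h(u)$. This map respects the order. It preserves the positive tuples because $h'\ge h$, and the negative tuples by the definition of $\mathbf J$.

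Apply Proposition 5 to $\mathbf J$. Take the elements of the resulting structure as inputs, and the indicator vectors of its positive and negative tuples as positive and negative examples. Each example has exactly $d$ ones, and the coincidence is at most 1. A consistent neuron with weights in $W$ and threshold $\theta$ is precisely a homomorphism to $\mathbf T(W,\theta)$ with the order omitted. Consequently, $\mathbf I\to\mathbf A$ yields a consistent neuron in $\mathcal I_q$. A consistent neuron in $\mathcal V_K$ in case (a), or in $\mathcal I_K$ in case (b), yields $\mathbf I\to\mathbf B$. ∎

### 4.2 Diffuse Separators

Let $f$ be a diffuse separator, with $r$ and $\theta$ fixed. Its *dual* $f^*(x)=-f(Q-x)$ is a diffuse separator for $s^*=dQ-s-1$ and $\theta^*=-\theta$. The extremes of the dual are $\eta_b^*=-\zeta_{Q-b}$ and $\zeta_b^*=-\eta_{Q-b}$. Applying an increasing affine map to the values of $f$ also gives a diffuse separator.

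A *signed constant* is a symbol $b^+$ with $0\le b<Q$, whose value is $\eta_b$, or a symbol $b^-$ with $0<b\le Q$, whose value is $\zeta_b$.

**Lemma 7** *Consider $d$ signed constants among which both signs occur. If the underlying integers sum to at most $s$, then the values sum to less than $\theta$. If the integers sum to at least $s+1$, then the values sum to more than $\theta$.*

**Proof** By (D2), we can choose pairwise disjoint witnesses for the entries with sign $+$. Their union $Y$ is small. Replace each $b^+$ by $b$ plus its witness, and each $b^-$ by $b-Y$. If the integers sum to at most $s$, this gives a packing. By (D1), its value is at least the sum of the values of the signed constants. The second statement follows by duality. ∎

Call an integer vector *level* if any two of its entries differ by at most 1. Call a number $y$ a *cut* if $\eta_b<y\le\zeta_{b+1}$ for some $b$. The next lemma shows that several cuts can be crossed at different coordinates while the sum of the vectors stays level.

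**Lemma 8** *Let $u$ be level, let $|R|\le3r$, and let $y_1,\dots,y_k$ be cuts, where $k\le d-2$. Then there are vectors $x_1,\dots,x_k$ and distinct elements $p_1,\dots,p_k\notin R$, with $x_i$ non-zero at $p_i$, such that $u+\sum_i x_i$ is level and*

$$
f(x_i)\ge y_i>f(x_i-p_i)\qquad(1\le i\le k).
$$

**Proof** We construct one vector at a time, afterwards adding $x_i$ to $u$ and $p_i$ to $R$. Before each step we have $|R|\le3r+d-3\le dr$, so $R$ is small.

Write $u$ as a constant plus a set $H$. Order $N$ by listing the four sets

$$
R\setminus H,\qquad N\setminus(H\cup R),\qquad H\setminus R,\qquad H\cap R
$$

one after another. Every initial segment $A$ is contained in $N\setminus H$ or contains it. Hence $u+A$ is level.

Let $\eta_b<y_i\le\zeta_{b+1}$. By (D1), we have $f(b+A)<y_i$ for $A=R\setminus H$, and $f(b+A)\ge y_i$ for $A=N\setminus(H\cap R)$. The shortest initial segment $A$ with $f(b+A)\ge y_i$ therefore ends in an element $p_i\notin R$. Take $x_i=b+A$. ∎

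**Lemma 9** *Let $\mathbf x$ and $\mathbf x'$ be $(d-1)$-tuples with sums $\tau$ and $\tau+1$, where $\tau$ is level. Then there is no number $v$ with*

$$
\operatorname{val}(\mathbf x')\le v\le\operatorname{val}(\mathbf x)
\qquad\text{and}\qquad
\theta-f(Q)\le v\le\theta-f(0).
$$

**Proof** Suppose that $v$ exists. If $\tau\le s-Q$, then $(\mathbf x,Q)$ is a packing of value at least $\theta$. If $\tau\ge s$, then $(\mathbf x',0)$ is a cover of value at most $\theta$. Both are impossible.

So some entry of $\tau$ exceeds $s-Q$, and some entry is less than $s$. As $\tau$ is level, $z=s-\tau$ lies in $\{0,\dots,Q\}^N$. Now $(\mathbf x,z)$ is a packing and $(\mathbf x',z)$ is a cover, but the value of the first is at least that of the second. This is a contradiction. ∎

### 4.3 Binary Weights

Since the learner may choose its values freely, the distances between them need not be equal. The following lemma, proved in the appendix, finds enough long distances in suitable positions.

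**Lemma 10** *Let $m\ge1$, let $0=v_0<v_1<\dots<v_m=1$, and let $(m-1)/2\le\sigma\le(m+1)/2$. Then there are $j_1,\dots,j_m\in\{1,\dots,m\}$, not necessarily distinct, such that $L=\sum_i v_{j_i-1}$ and $U=\sum_i v_{j_i}$ satisfy $L\le\sigma\le U$ and $U\ge L+1$.*

**Theorem 11** *Let $Q=1$, $d\ge4$, and $s=\lfloor(d-1)/2\rfloor$. Then every diffuse separator takes at least $d-1$ values.*

**Proof** Lemma 7 gives

$$
s\zeta_1+(d-s)\eta_0<\theta<(s+1)\zeta_1+(d-s-1)\eta_0 .
$$

Thus $\eta_0<\zeta_1$, and we may normalize to $\eta_0=0$ and $\zeta_1=1$. Then $s<\theta<s+1$.

For even $d$ this implies $\theta<d/2$. For odd $d$ we have $s^*=s$, and $1+f^*$ is a normalized diffuse separator with threshold $d-\theta$ and the same number of values. In both cases we may therefore assume $d/2-1\le\theta\le d/2$. With $m=d-3$, this says

$$
(m-1)/2\le\theta-1\le(m+1)/2 .
$$

Suppose that $f$ takes at most $m+1$ values. Choose $0=v_0<\dots<v_m=1$ so as to include all values of $f$ in $[0,1]$. Apply Lemma 10 with $\sigma=\theta-1$.

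By (D2), there are pairwise disjoint sets $Y_1,Y_2,X$ such that $Y_1,Y_2$ are witnesses of $\eta_0$ and $X$ is a witness of $\zeta_1$. Apply Lemma 8 with $u=Y_1+Y_2$, with $R=Y_1\cup Y_2\cup X$, and with the cuts $v_{j_1},\dots,v_{j_m}$. We obtain $f(x_i)\ge v_{j_i}$ and $f(x_i-p_i)\le v_{j_i-1}$. The set $T=R\cup\{p_1,\dots,p_m\}$ is small, so $f(T)\le0$. Put

$$
\begin{aligned}
\mathbf x&=(Y_1,\ Y_2,\ x_1,\dots,x_m),\\
\mathbf x'&=(T,\ 1-X,\ x_1-p_1,\dots,x_m-p_m).
\end{aligned}
$$

The sum of $\mathbf x$ is level, and the sum of $\mathbf x'$ exceeds it by exactly 1 in every coordinate. Moreover,

$$
\operatorname{val}(\mathbf x')\le L+1\le U\le\operatorname{val}(\mathbf x).
$$

The number $v=\max\{L+1,\theta-1\}$ lies in both $[L+1,U]$ and $[\theta-1,\theta]$. Since $f(0)\le0$ and $f(1)\ge1$, this contradicts Lemma 9. ∎

Together with Lemma 6, this proves the hardness statement of Theorem 1, and that of Theorem 2 for $q=2$.

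### 4.4 Larger Integer Weights

Now let $Q\ge2$ and $d\ge3$, and assume

$$
Q\le s\le(d-1)Q-1. \tag{1}
$$

This condition is preserved under duality.

**Lemma 12** *Every integer-valued diffuse separator satisfies*

$$
\eta_{b+1}-\eta_b\ge d-1\quad(0\le b\le Q-2),\qquad
\zeta_{b+1}-\zeta_b\ge d-1\quad(1\le b\le Q-1).
$$

**Proof** By duality it suffices to prove the first inequality.

Let $0\le b<Q$. By (1), we have $1\le s-b\le(d-1)Q-1$. So $s-b$ is a sum of $d-1$ signed constants with both signs. Indeed, two constants of opposite signs give any sum from 1 to $2Q-1$, and the remaining integers are unrestricted in $\{0,\dots,Q\}$. Appending either $b^+$ or $(b+1)^-$ and using Lemma 7 shows that $\eta_b<\zeta_{b+1}$.

Shift $f$ so that $\eta_0=0$, and put $M=\zeta_Q$. Then 1 and $M$ are cuts, and monotonicity gives $0\le\eta_b\le\eta_{Q-1}<M$. Lemma 7, applied to $(Q^-,0^+,\dots,0^+)$ and $(0^+,Q^-,\dots,Q^-)$, yields

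$$
M<\theta<(d-1)M .
$$

Suppose that $\eta_{b+1}\le\eta_b+d-2$ for some $b\le Q-2$. Then the intervals

$$
J_k=[\eta_{b+1},\ \eta_b+d-2]+k(M-1)\qquad(0\le k\le d-2)
$$

are non-empty. We claim that none of them meets $[\theta-M,\theta]$.

Let $Y$ be a witness of $\eta_b$. Apply Lemma 8 with $u=b+Y$ and $R=Y$, taking $k$ cuts equal to $M$ and $d-2-k$ cuts equal to 1. The set $T=Y\cup\{p_1,\dots,p_{d-2}\}$ is small. Put

$$
\begin{aligned}
\mathbf x&=(b+Y,\ x_1,\dots,x_{d-2}),\\
\mathbf x'&=(b+1+T,\ x_1-p_1,\dots,x_{d-2}-p_{d-2}).
\end{aligned}
$$

These tuples satisfy the hypothesis of Lemma 9. The value of $\mathbf x$ is at least the right endpoint of $J_k$. By (D1) and integrality, the value of $\mathbf x'$ is at most the left endpoint. As $f(0)\le0$ and $f(Q)\ge M$, the claim follows.

The interval $J_0$ begins below $\theta$, so by the claim it lies entirely below $\theta-M$. If $J_k$ lies below $\theta-M$, then $J_{k+1}$ lies below $\theta$, and hence again below $\theta-M$. But the right endpoint of $J_{d-2}$ is $\eta_b+(d-2)M>\theta-M$, a contradiction. ∎

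To obtain the exact bound, the threshold has to be chosen with some care.

**Theorem 13** *Let $Q\ge2$ and $d\ge3$. Put $a=1$ if $Q=2$ or $Q=d=3$, and $a=2\lfloor(Q+1)/4\rfloor$ otherwise. Let $s=da$. If $K<\kappa(Q+1,d)$, then no diffuse separator has all its values in $\{0,\dots,K-1\}$.*

**Proof** Condition (1) amounts to $da\ge Q$ and $d(Q-a)\ge Q+1$. These inequalities are immediate in the cases with $a=1$. They hold with $a=2$ for $Q=3$, $d\ge4$, and for $4\le Q\le6$. For $Q\ge7$ they follow from $(Q-2)/2\le a\le(Q+1)/2$. In all cases we have $1\le a\le Q-1$ and $a-1\le Q-a$.

Suppose that $f$ is such a separator. Put $e_b=\eta_b-(d-1)b$ and $g_b=(d-1)b-\zeta_b$. Since $\eta_0\ge0$ and $\zeta_Q\le K-1$, Lemma 12 gives

$$
e_b\ge0,\qquad g_b\ge(d-1)Q-K+1\ge1. \tag{2}
$$

Apply Lemma 7 to $(a^-,a^+,\dots,a^+)$ and to $((a+1)^-,a^+,a^-,\dots,a^-)$. This yields

$$
(d-1)s-g_a+(d-1)e_a<\theta<(d-1)(s+1)-g_{a+1}+e_a-(d-2)g_a. \tag{3}
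$$

By integrality,

$$
g_{a+1}+(d-3)g_a+(d-2)e_a\le d-2 .
$$

In view of (2), this forces $g_{a+1}=1$ and $e_a=0$. If $Q=d=3$, then $K\le5$ and (2) gives $g_{a+1}\ge2$, so this case is finished.

In the other cases, (3) gives $\theta<(d-1)s$. Lemma 7 applied to $((a+1)^-,(a-1)^+,a^+,\dots,a^+)$ gives $\theta>(d-1)s-1$.

Call an integer $i\in[-a,Q-a]$ *high* if the constant vector $a+i$ satisfies $f(a+i)\ge(d-1)(a+i)$, and *low* otherwise. Then $-a$ is high and $Q-a$ is low. Applied to packings and covers of constant vectors, the bounds on $\theta$ imply the following, with repetitions allowed.

- **(H)** No $d$ high numbers have sum 0.
- **(L)** No $d$ low numbers have sum 1.

By (H), the number 0 is low. Padding with zeros in (L) gives, for $0\le i\le a$,

$$
\text{if $-i$ is low and $i+1\le Q-a$, then $i+1$ is high.} \tag{4}
$$

In particular, 1 is high. For $Q=2$ this is a contradiction, because $Q-a=1$. So we may assume that $a$ is even.

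Let $k$ be the least positive integer such that $-k$ is high. By (4), the numbers $1,\dots,\min\{k,Q-a\}$ are high. As $Q-a$ is low, it follows that $k<Q-a$ and that $k$ is high. Using copies of the pair $(k,-k)$ in (H), we see that $d$ is odd and that no three high numbers have sum 0.

Now let $i$ be odd and high, with $1\le i\le a-1$. Since $1+i-(i+1)=0$, the number $-(i+1)$ is low. If $i+2\le a-1$, then $i+2$ is high by (4). Starting from $i=1$, we conclude that $a-1$ is high and $-a$ is low. This is a contradiction. ∎

If $3\le q\le K<\kappa(q,d)$, then $d\ge3$. Thus Theorem 13 and Lemma 6(b) complete the hardness part of Theorem 2.

## 5. Problems Solvable in Polynomial Time

Assume that some neuron in $\mathcal I_q$ is consistent with $S$, and again put $Q=q-1$. If only one label occurs, a constant function is a solution. So we assume that both labels occur. Then the zero vector is not a positive example.

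If the coincidence is 0, assign weight 1 to the inputs that occur in positive examples and weight 0 to all others, and use threshold 1 (compare Schmitt, 2004, Corollary 13). The remaining algorithms work for arbitrary coincidence.

### 5.1 Fractional Weights

Let the sparseness be at most $d$, where $d\ge2$. For $0\le s<dQ$, let $P_s$ be the polytope of all $z\in[0,Q]^n$ such that

$$
z\cdot x\ge s+1\ \text{ for all positive }x,\qquad z\cdot x\le s\ \text{ for all negative }x.
$$

For some integer $s$, this polytope contains the weight vector of the given neuron. Our algorithms try every $s$, test each resulting neuron on $S$, and reject if none is consistent. It therefore suffices to consider an $s$ for which $P_s$ contains an integer point.

Let $E$ be the set of non-integer multiples of $1/(d(d-1))$ in $[0,Q]$. As in Brakensiek and Guruswami (2019), we first move away from the rounding boundaries.

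**Lemma 14** *If $P_s$ contains an integer point, then a point $z\in P_s$ with no coordinate in $E$ can be computed in polynomial time.*

**Proof** By linear programming, find points $z^{(1)},\dots,z^{(2n)}\in P_s$ that minimize and maximize the $n$ coordinates. Fix a coordinate $i$ and a number $e\in E$. The numbers $z^{(k)}_i$ are not all equal to $e$, since otherwise $P_s$ would have no integer point. So $\sum_k\lambda^k(z^{(k)}_i-e)$ is a non-zero polynomial in $\lambda$ with at most $2n$ roots. Hence one of the convex combinations

$$
z=\frac{\sum_k\lambda^kz^{(k)}}{\sum_k\lambda^k},\qquad\lambda=1,\dots,2n^2|E|+1,
$$

has no coordinate in $E$. ∎

### 5.2 Rounding

In the following proofs, $z$ is the point from Lemma 14. Each theorem concerns samples that are consistent with a neuron in $\mathcal I_q$ and have sparseness at most $d$.

**Theorem 15** *For $d\ge2$, a consistent neuron with weights in $\{0,\dots,(q-1)(d-1)\}$ can be found in polynomial time.*

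**Proof** Fix any $j\in\{1,\dots,d-1\}$, and put

$$
w_i=\lfloor(d-1)z_i+j/d\rfloor,\qquad t=(d-1)s+j. \tag{5}
$$

These weights lie in the required range. Since $z_i\notin E$, the number being rounded is not an integer. Therefore $j/d-1<w_i-(d-1)z_i<j/d$, and every example satisfies

$$
j-d<w\cdot x-(d-1)\,z\cdot x<j .
$$

This gives $w\cdot x<t$ for negative examples and $w\cdot x>t-1$ for positive examples. As $w\cdot x$ is an integer, the neuron is consistent. ∎

For binary weights, one value can be saved.

**Theorem 16** *For $q=2$ and $d\ge3$, a consistent neuron with weights in $\{0,\dots,d-2\}$ can be found in polynomial time.*

**Proof** If $s=0$, use $w_i=\lceil z_i\rceil$ and $t=1$. If $s=d-1$, use $w_i=\lfloor z_i\rfloor$ and $t=d$. For $1\le s\le d-2$, put

$$
w_i=\min\{\lfloor(d-1)z_i\rfloor,\ d-2\},\qquad t=(d-1)s .
$$

The error $\varepsilon_i=(d-1)z_i-w_i$ lies in $[0,1]$. It equals 0 only if $z_i=0$, and it equals 1 only if $z_i=1$.

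A negative example has $w\cdot x\le t$. Equality would require $\varepsilon\cdot x=0$ and $z\cdot x=s\ge1$, which are incompatible. A positive example has $w\cdot x\ge(d-1)(s+1)-d=t-1$. Equality would require $\varepsilon\cdot x=d$, and hence $z\cdot x=d$, together with $z\cdot x=s+1<d$. So all examples are classified correctly. ∎

It remains to treat the exceptional pair of parameters.

**Theorem 17** *For $q=4$ and $d=3$, a consistent neuron with weights in $\{0,\dots,5\}$ can be found in polynomial time.*

**Proof** Here $0\le s\le8$. If $s\le2$, use (5) with $j=1$. The threshold is at most 5, so every weight 6 may be replaced by 5.

If $s\ge6$, use (5) with $j=2$. Then decrease every non-zero weight by 1 and the threshold by 3. Positive examples remain positive, and negative examples that met three non-zero weights remain negative. Every other negative example now has weighted sum at most 10, whereas the new threshold is $2s-1\ge11$.

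Finally, let $s\in\{3,4,5\}$. Put $H=\{0,2\}$ if $s$ is odd and $H=\{0,1\}$ if $s=4$. Let $H'=\{0,1,2,3\}\setminus H$. Take $t=2s$ and

$$
w_i=\begin{cases}2z_i-1&\text{if }z_i\in H',\\ \lfloor2z_i\rfloor&\text{otherwise.}\end{cases}
$$

These weights lie in $\{0,\dots,5\}$. The error $2z_i-w_i$ lies in $[0,1]$. It equals 0 only for $z_i\in H$, and it equals 1 only for $z_i\in H'$.

A negative example has $w\cdot x\le2s$, with equality only if $s$ is a sum of at most three members of $H$. A positive example has $w\cdot x\ge2s-1$, with equality only if $s+1$ is a sum of exactly three members of $H'$. For odd $s$, parity excludes both. For $s=4$, the former sums are at most 3 and the latter are at least 6. So the neuron is consistent. ∎

Theorem 16, applied with sparseness bound $K+1$, completes the proof of Theorem 1 and of the case $q=2$ of Theorem 2. Theorems 15 and 17 cover $q\ge3$, where samples of sparseness 1 are treated with $d=2$.

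## 6. Conclusions

The dividing line between sparseness 3 and 4 for binary weights is the first member of an infinite family. Each further weight value granted to the learner moves the line by exactly one, and arbitrary real values move it no further than consecutive integers do. For integer weights, we have determined the boundary for all values of the four parameters $q$, $K$, $c$, and $d$.

Three questions remain open. For $q\ge3$, our lower bound uses the equal spacing of the learner's values, and we do not know whether Theorem 2 holds with $\mathcal V_K$ in place of $\mathcal I_K$. Our algorithms solve linear programs, whereas Schmitt's run in linear time, so faster methods may exist for other parameters as well. Finally, it would be interesting to know what fraction of the examples can be classified correctly in polynomial time on the hard side of the boundary.

## Appendix A. Subdivisions of the Unit Interval

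**Proof of Lemma 10** Call a sequence $(j_1,\dots,j_m)$ *wide* if $U-L\ge1$. We first find a wide sequence with $L\le(m-1)/2$.

Let $g$ be the greatest convex function on $[0,m]$ such that $g(j)\le v_j$ for $j=0,\dots,m$. It is piecewise linear, and its breakpoints are integers $j$ with $g(j)=v_j$. Also $g(0)=0$ and $g(m)=1$, so $g(x)\le x/m$.

For $i=1,\dots,m$, let $h$ be the largest integer below $i$ with $g(h)=v_h$, and put $j_i=h+1$. Since $g$ is linear on $[h,i]$,

$$
v_{j_i}-v_{j_i-1}\ge g(h+1)-g(h)=g(i)-g(i-1),
\qquad
v_{j_i-1}=g(h)\le\frac{i-1}{m}.
$$

Summing over $i$ gives $U-L\ge1$ and $L\le(m-1)/2\le\sigma$. The same argument for the reflected points $1-v_{m-j}$ gives a wide sequence with $U\ge(m+1)/2\ge\sigma$.

Let $j^*$ maximize $v_j-v_{j-1}$. Replacing an entry of a wide sequence by $j^*$ leaves it wide. Hence the two sequences are joined, through $(j^*,\dots,j^*)$, by a path of wide sequences in which one entry changes at each step. Each step changes $L$ by at most 1.

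Start at the sequence with $L\le\sigma$, and take the first sequence on the path with $U\ge\sigma$. If it is the starting sequence, we are done. Otherwise its predecessor has sums $L',U'$ with $L'+1\le U'<\sigma$, and so $L\le L'+1<\sigma$. ∎
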